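# A Short Proof of the Prediction-Access Ratio Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who distributes a scarce good can raise welfare by serving more people, or by predicting more accurately who will benefit. Perdomo (2024) compared these options through the prediction-access ratio, and bounded this ratio in the Gaussian linear and probit models.

We give a short, self-contained proof of both of his theorems. We sort the population by predicted benefit and estimate the change in welfare one rank at a time. The value functions are never differentiated, and a single elementary lemma supplies the Gaussian tail estimates. The argument also improves the lower constant in the linear model from $1/4$ to $1/2$. In the probit model, it determines the growth exponent for every base rate and for improvements of every size.

## 1 Introduction

Schools, hospitals and employment agencies often rank people by a predicted score and serve those at the top of the list. Such a program can be improved by making the ranking more accurate or by going further down the list. Perdomo (2024) proved that, in two standard statistical models, the second option is worth far more when the program is small. His proofs obtain the rates from a series of Gaussian calculations, which suggests a question:

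*Can these rates be read directly from the ranked list?*

We show that they can, and that doing so removes most of the calculations.

### 1.1 Overview of Framework & Contributions

We use Perdomo's framework. Each unit has observed features $x_s$ and gains $w$ if treated. The features explain a fraction $\gamma_s^2$ of the variance of an underlying Gaussian score, and leave $\gamma_t^2=1-\gamma_s^2$ unexplained. The best welfare available with a budget $\alpha$ is

$$
V_*(\alpha,\gamma_s)=\max\big\{\mathbb E[w\,\pi(x_s)]\;:\;\pi\text{ is }\{0,1\}\text{-valued},\ \mathbb E[\pi(x_s)]\le\alpha\big\}.
$$

**The Prediction-Access Ratio.** An increase $\Delta_\alpha$ in the budget is compared with an increase $\Delta_{r^2}$ in $\gamma_s$ through

$$
\mathrm{PAR}=\frac{V_*(\alpha+\Delta_\alpha,\gamma_s)-V_*(\alpha,\gamma_s)}{V_*(\alpha,\gamma_s+\Delta_{r^2})-V_*(\alpha,\gamma_s)}.
$$

Perdomo's main results are his Theorems 3.6 and 4.5. Our Theorems 3.4 and 4.3 contain them, including their constants. For sufficiently small increments of equal size, the conclusions are as follows.

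**Theorem 1.1 (Informal).** *In the linear model, $\mathrm{PAR}$ has order $\gamma_s/\alpha$ as $\alpha\to0$.*

Here the ratio depends on two average scores, that of the newly admitted units and that of the units already served. The proof shows that these averages are within a factor of two of each other.

**Theorem 1.2 (Informal).** *In the probit model, $\mathrm{PAR}=\alpha^{-1/\gamma_t^2+o(1)}$ as $\alpha\to0$.*

The proof explains the exponent as a sum, $1/\gamma_t^2=1+\gamma_s^2/\gamma_t^2$. Better prediction affects only the treated ranks, which have mass $\alpha$. At those ranks treatment already succeeds except with probability about $\alpha^{\gamma_s^2/\gamma_t^2}$, and only this remainder can be gained.

### 1.2 Implications & Limitations

**What Is Simplified.** The original proofs use ten supporting lemmas (A.2–A.6 and B.1–B.5 there). For the linear model, they evaluate a truncated normal mean, differentiate the normal quantile function and control a second-order Taylor remainder. For the probit model, they differentiate the value function in both arguments, evaluate the resulting Gaussian integrals and track four error parameters.

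We need none of these steps. We keep Perdomo's plan of treating the numerator and denominator separately, but estimate the integrands before integrating. The only derivative we take is that of an algebraic function. The paper uses two lemmas, each proved in a few lines.

**What Is Unchanged.** We retain the Gaussian model and the assumption that the planner knows the coefficients of the observed features. As in the original, the probit bounds hold below a threshold that depends on the model and is not made explicit.

## 2 Related Work

**Computer Science.** The closest work after Perdomo (2024) is by Fischer-Abaigar, Kern and Perdomo (2025). They study a screening problem whose value is a normalized version of the probit value, and express it as a bivariate normal distribution function. Their Theorem 3.1 is a lower bound with exponent $-1/\gamma_t^2+o(1)$, valid below a threshold that may depend on the prediction increment. We borrow this way of stating the rate. Fischer-Abaigar et al. (2026) extend the framework to other design choices and to empirical data.

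**Statistics.** By the identity of Plackett (1954), the derivative of the bivariate normal distribution function in its correlation is the bivariate density. Quoting it in place of Perdomo's Lemmas B.3 and B.4 gives the shortest earlier route that we know. That route still rests on the identity, and must then estimate the density at an intermediate correlation. Our proof uses only the univariate normal law. Its tail lemma is the classical monotonicity of the Mills ratio (see Gordon, 1941).

**Economics and Personnel Selection.** The probit and linear selection models go back to Taylor and Russell (1939) and Brogden (1949). In particular, the linear value formula in terms of the mean selected score is Brogden's. Integrating over ranks is familiar from Lorenz curves (Gastwirth, 1971). The optimality of threshold policies is well known (e.g., Bhattacharya and Dupas, 2012), and we prove it by the argument of Neyman and Pearson (1933).

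## 3 Linear Regression Model & Real Valued Outcomes

### 3.1 Model Definition and Technical Preliminaries

**Definition 3.1 (Linear Model).** Let $x=(x_s,x_t)\sim\mathcal N(0,I)$, where only $x_s$ is observed, and split $\beta=(\beta_s,\beta_t)$ accordingly. The welfare improvement is $w=\langle x,\beta\rangle+\mu$. We write $\sigma=\|\beta\|_2>0$ and $\gamma_s=\|\beta_s\|_2/\sigma$, and assume $\gamma_s>0$.

**Technical Preliminaries.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put

$$
Q(z)=1-\Phi(z),\qquad q(u)=\Phi^{-1}(1-u).
$$

These functions are decreasing and inverse to each other. The *rank* of a unit is $U=Q(\langle x_s,\beta_s\rangle/\|\beta_s\|_2)$. It is a function of $x_s$, it is uniform on $(0,1)$, and

$$
\langle x,\beta\rangle=\sigma\big(\gamma_s\,q(U)+\gamma_tW\big), \tag{1}
$$

where $W$ is standard normal and independent of $x_s$. The following lemma serves both models.

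**Lemma 3.2.** *Let $\alpha\in(0,1)$. If $\mathbb E[w\mid x_s]=m(U)$, where $m$ is nonincreasing and $m(\alpha)\ge0$, then the optimal welfare with budget $\alpha$ is $\int_0^\alpha m(u)\,du$.*

*Proof.* The policy $\pi^*=\mathbf 1\{U\le\alpha\}$ is feasible and attains this value. Any feasible $\pi$ satisfies $(\pi^*-\pi)(m(U)-m(\alpha))\ge0$ pointwise. Hence

$$
\mathbb E[(\pi^*-\pi)w]=\mathbb E[(\pi^*-\pi)m(U)]\ge m(\alpha)(\alpha-\mathbb E\pi)\ge0. \qquad\square
$$

**Proposition 3.3 (Value Function, Linear Regression).** *If $\mu>0$ and $0<\alpha\le1/2$, then*

$$
V_*^{\mathrm{lin}}(\alpha,\gamma_s)=\int_0^\alpha\big(\mu+\sigma\gamma_s\,q(u)\big)\,du. \tag{2}
$$

*Proof.* By (1), Lemma 3.2 applies with $m(u)=\mu+\sigma\gamma_sq(u)$. $\square$

Perdomo's statement does not require $\gamma_s+\Delta_{r^2}\le1$. To cover it literally, we take (2) as the definition when the second argument exceeds $1$.

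### 3.2 The Prediction-Access Ratio for Linear Regression

**Theorem 3.4 (Prediction-Access Ratio, Linear Regression).** *Let $\mu,\alpha>0$ and $\gamma_s,\Delta_{r^2}\in(0,1)$. Suppose that $0\le\Delta_\alpha\le4\alpha$ and $\alpha+\Delta_\alpha<.05$. Then*

$$
\frac R2\le\mathrm{PAR}^{\mathrm{lin}}\le R,
\qquad\text{where}\quad
R=\frac1\alpha\left(\frac{\mu}{\|\beta\|_2\,\Phi^{-1}(1-\alpha)}+\gamma_s\right)\frac{\Delta_\alpha}{\Delta_{r^2}}.
$$

The proof is in Appendix A.1.

**Discussion.** This is Perdomo's Theorem 3.6 with $1/2$ in place of $1/4$. The quantity $R$ is what the ratio would be if every treated unit had the cutoff score $q(\alpha)$. Newly admitted units score below the cutoff and current recipients score above it, which gives the upper bound. The lower bound holds because Gaussian scores vary slowly with the rank.

## 4 Probit Regression Model & Discrete Outcomes

### 4.1 Model Definition and Technical Preliminaries

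**Definition 4.1 (Probit Model).** With $x,\beta,\sigma,\gamma_s$ as in Definition 3.1, let $w=\mathbf 1\{\langle x,\beta\rangle+\mu>0\}$. The base rate is $b=\Pr[w=1]$, and we put $c=-\mu/\sigma=q(b)$.

**Proposition 4.2 (Value Function, Probit Regression).** *For $\alpha,\gamma_s\in(0,1)$,*

$$
V_*^{\mathrm{pr}}(\alpha,\gamma_s)=\int_0^\alpha\Phi\big(y_{\gamma_s}(u)\big)\,du,
\qquad\text{where}\quad
y_\rho(u)=\frac{\rho\,q(u)-c}{\sqrt{1-\rho^2}}. \tag{3}
$$

*Proof.* By (1), $w=1$ exactly when $-W<y_{\gamma_s}(U)$. So Lemma 3.2 applies with the positive, decreasing function $m(u)=\Phi(y_{\gamma_s}(u))$. $\square$

### 4.2 The Prediction-Access Ratio for Probit Regression

**Theorem 4.3 (Prediction-Access Ratio, Probit Regression).** *Fix $\gamma_s,b\in(0,1)$.*

*(a) As $\alpha\to0$,*

$$
\mathrm{PAR}^{\mathrm{pr}}=\frac{\Delta_\alpha}{\Delta_{r^2}}\;\alpha^{-1/\gamma_t^2+o(1)},
$$

*where the $o(1)$ is uniform over all $\Delta_\alpha\in(0,1-\alpha)$ and $\Delta_{r^2}\in(0,1-\gamma_s)$.*

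*(b) Let $b<.1$, $\varepsilon\in(0,.1)$ and $\varepsilon'=\varepsilon/(1-\varepsilon)$. There is $t=t(\gamma_s,b,\varepsilon)>0$ such that, whenever $\alpha,\Delta_{r^2}\in(0,t]$ and $0\le\Delta_\alpha\le\alpha$,*

$$
\begin{aligned}
\mathrm{PAR}^{\mathrm{pr}}&\ge\frac3{10}\,\frac{\Delta_\alpha\gamma_t}{\Delta_{r^2}}\,\frac1{b\,q(b)}\left(\frac1{1.01\sqrt{2\pi}\,\alpha\,q(\alpha)}\right)^{(1-\varepsilon)^2/\gamma_t^2},\\[4pt]
\mathrm{PAR}^{\mathrm{pr}}&\le3\,\frac{\Delta_\alpha\gamma_t}{\Delta_{r^2}}\,\frac1{b\,q(b)}\left(\frac1{\sqrt{2\pi}\,\alpha\,q(\alpha)}\right)^{(1+\varepsilon')^2/\gamma_t^2}.
\end{aligned}
$$

The proof is in Appendix B.1.

**Discussion.** Part (b) is Perdomo's Theorem 4.5. Its exponents lie strictly on either side of $1/\gamma_t^2$, and this slack absorbs all constant and logarithmic factors. Part (a) is therefore the stronger statement, and exact derivative formulas are unnecessary. The slack is also unavoidable. Appendix B.2 shows that the lower bound fails at $\varepsilon=0$, whatever positive constant replaces $3/10$.

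## A Supporting Arguments for the Linear Model

### A.1 Prediction-Access Ratio: Proof of Theorem 3.4

If $\Delta_\alpha=0$, then $\mathrm{PAR}^{\mathrm{lin}}=R=0$. Otherwise put $\alpha'=\alpha+\Delta_\alpha$, and let $A$ and $B$ be the averages of $q$ over $(\alpha,\alpha')$ and $(0,\alpha)$, respectively. By (2),

$$
\mathrm{PAR}^{\mathrm{lin}}
=\frac{\Delta_\alpha(\mu+\sigma\gamma_sA)}{\Delta_{r^2}\,\sigma\alpha B}
=\frac1\alpha\left(\frac{\mu}{\sigma q(\alpha)}\cdot\frac{q(\alpha)}B+\gamma_s\cdot\frac AB\right)\frac{\Delta_\alpha}{\Delta_{r^2}}.
$$

It suffices to show that $q(\alpha)/B$ and $A/B$ lie in $[1/2,1]$. This follows from the chain

$$
0<q(\alpha')\le A\le q(\alpha)\le B\le2q(\alpha').
$$

All but the last inequality hold because $q$ is decreasing and $q(1/2)=0$. For the last, Jensen's inequality and Lemma A.1(i) give

$$
B^2\le\frac1\alpha\int_0^\alpha\Big(q(\alpha')^2+2\log\frac{\alpha'}u\Big)du
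=q(\alpha')^2+2+2\log\frac{\alpha'}\alpha
\le q(\alpha')^2+6\le4q(\alpha')^2,
$$

since $\alpha'/\alpha\le5<e^2$ and $q(\alpha')>q(.05)>\sqrt2$. $\square$

### A.2 Supporting Technical Lemma

**Lemma A.1.**

*(i) If $0<u\le v<1$, then $q(u)^2\le q(v)^2+2\log(v/u)$.*

*(ii) If $z\ge0$, then $\phi(z+1)\le Q(z)\le e^{-z^2/2}$. Consequently $q(u)^2\sim2\log(1/u)$ as $u\to0$.*

*Proof.* The function

$$
e^{z^2/2}Q(z)=e^{z^2/2}\int_0^\infty\phi(z+s)\,ds=\int_0^\infty e^{-zs}\phi(s)\,ds
$$

is decreasing. Comparing its values at $q(u)\ge q(v)$ gives (i). Comparing its values at $z$ and $0$ gives the upper bound in (ii). The lower bound comes from integrating $\phi$ over $[z,z+1]$. For the last assertion, set $z=q(u)$ and take logarithms. $\square$

## B Supporting Arguments for the Probit Model

### B.1 Prediction-Access Ratio: Proof of Theorem 4.3

Write $\Delta=\Delta_{r^2}$ and $\kappa=\gamma_s^2/\gamma_t^2$, so that $1+\kappa=1/\gamma_t^2$.

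**Quantifying the Gain from Access.** The integrand in (3) is decreasing, takes values in $[0,1]$, and has integral $\mathbb E w=b$ over $(0,1)$. Its average over $(\alpha,\alpha+\Delta_\alpha)$ is at least its average over $(\alpha,1)$, which is at least $b-\alpha$. Thus

$$
(b-\alpha)\Delta_\alpha\le V_*^{\mathrm{pr}}(\alpha+\Delta_\alpha,\gamma_s)-V_*^{\mathrm{pr}}(\alpha,\gamma_s)\le\Delta_\alpha. \tag{4}
$$

**Quantifying the Gain from Prediction.** Consider a rank $u$ small enough that $z=q(u)$ satisfies $\gamma_sz\ge|c|+1$. Put $y=y_{\gamma_s}(u)>0$ and $y'=y_{\gamma_s+\Delta}(u)$. The gain at this rank is $g(u)=\Phi(y')-\Phi(y)$.

We first claim that, with $\delta=(1-\gamma_s)/2$ and $C=2/\delta^2$,

$$
\Delta\le\min\{1,\,y'-y\}\le Cz\Delta. \tag{5}
$$

Indeed,

$$
\frac{\partial y_\rho(u)}{\partial\rho}=\frac{z-\rho c}{(1-\rho^2)^{3/2}}
$$

is at least $1$ for $0<\rho<1$, and is at most $Cz$ for $0<\rho\le1-\delta=\gamma_s+\delta$. This gives the lower bound, and also the upper bound when $\Delta\le\delta$. When $\Delta>\delta$, the upper bound holds because $Cz\Delta\ge1$.

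Now $g(u)=\int_y^{y'}\phi$ is at least $\int_y^{y+\Delta}\phi\ge\Delta\,\phi(y+1)$. It is at most $(y'-y)e^{-y^2/2}$, and also at most $Q(y)\le e^{-y^2/2}$. By (5),

$$
\phi(y+1)\le\frac{g(u)}\Delta\le Cz\,e^{-y^2/2}. \tag{6}
$$

Neither bound depends on $\Delta$. As $u\to0$, we have $y\sim\sqrt\kappa\,z$ and, by Lemma A.1(ii), $z^2\sim2\log(1/u)$. Both bounds in (6) therefore equal $u^{\kappa+o(1)}$.

So for each $\eta\in(0,1)$ we have $u^{\kappa+\eta}\le g(u)/\Delta\le u^{\kappa-\eta}$ for all $u$ below a threshold depending only on $\gamma_s,b,\eta$. Integrating over $(0,\alpha)$, and recalling that $\eta$ is arbitrary, we obtain

$$
V_*^{\mathrm{pr}}(\alpha,\gamma_s+\Delta)-V_*^{\mathrm{pr}}(\alpha,\gamma_s)=\int_0^\alpha g(u)\,du=\Delta\,\alpha^{1+\kappa+o(1)}, \tag{7}
$$

uniformly in $\Delta$. Dividing (4) by (7) proves (a).

**Recovering the Stated Bounds.** Part (b) is trivial if $\Delta_\alpha=0$. Otherwise divide its two right-hand sides by $\Delta_\alpha/\Delta$. What remains is independent of the increments. Since $q(\alpha)=\alpha^{o(1)}$, the two expressions equal

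$$
\alpha^{-(1-\varepsilon)^2/\gamma_t^2+o(1)}\qquad\text{and}\qquad\alpha^{-(1+\varepsilon')^2/\gamma_t^2+o(1)}.
$$

Because $(1-\varepsilon)^2<1<(1+\varepsilon')^2$, part (a) gives both inequalities for all $\alpha$ up to some $t(\gamma_s,b,\varepsilon)>0$. Taking also $t<\min\{1/2,\,1-\gamma_s\}$ places the increments allowed in (b) within the range of (a). $\square$

### B.2 Necessity of the Slack in the Exponent

This remark is not used in either proof. Let $b<.1$, so that $c>1$ and $h=c/\gamma_t-1>0$. Take $\alpha$ small and put $a=\sqrt{2\kappa\log(1/\alpha)}$.

For $u\in(\alpha/2,\alpha)$, Lemma A.1(i) with $v=1/2$ gives $q(u)^2\le2\log(1/\alpha)$. Hence $0<y+1\le a-h$, and (6) yields

$$
g(u)\ge\Delta\,\phi(a-h)=\Delta\,\phi(h)\,\alpha^\kappa e^{ah}.
$$

Since $g\ge0$ on all of $(0,\alpha)$, integrating and using (4) gives

$$
\mathrm{PAR}^{\mathrm{pr}}\le\frac{2}{\phi(h)}\,\frac{\Delta_\alpha}{\Delta_{r^2}}\;\alpha^{-1/\gamma_t^2}\;e^{-h\sqrt{2\kappa\log(1/\alpha)}}.
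$$

The last factor decays faster than any negative power of $\log(1/\alpha)$. The lower bound in Theorem 4.3(b) therefore cannot hold with $\varepsilon=0$ and any positive constant.
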